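\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title[When Competence Forces a Markov World Model]
{When Competence Forces a Markov World Model\\
A Sharp Regret Threshold in Non-Markov Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

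\begin{abstract}
We study whether an agent that acts well for every reward must contain a
Markov model of its environment. Batra~\cite{batra2026} determined how far
such a model is unique, when the environment is a Markov decision process and
the actions are exactly optimal. We ask whether one exists when neither is
assumed. The environment may depend arbitrarily on its history. The agent
responds to the current one of \(n\) observations, varies continuously with
the reward, and has regret at most \(\eps\) from the initial distribution.

For episodes with a fixed number \(T\ge3\) of decisions, the answer changes at
\[
\eps\asymp n^{-1/2}.
\]
From the agent alone we construct a transition kernel that, with a suitable
initial distribution, predicts the return of every memoryless policy for every
bounded reward to within \(O\bigl((\eps\sqrt n)^{1/(2T+1)}\bigr)\). Planning in
this kernel is optimal to the same accuracy. In the other direction, there are
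environments with three decisions in which an agent has regret at most
\(3/\sqrt n\), while every kernel on the observations makes errors of constant
size in both prediction and planning.

For arbitrary discounted environments, with no episodic structure, we
construct a kernel with error \(O(n\eps)\). The factor \(n\) is optimal up to a
logarithm. The implied constants are polynomial in the effective horizon and
do not depend on the number of actions or of hidden states.
\end{abstract}

\maketitle

\section{Introduction}

An agent with a correct Markov model can solve any task that is given to it as
a reward, and it needs no memory to do so. This paper is about the converse.
If an agent solves all such tasks nearly optimally from its current
observation, is there a Markov model behind its behaviour, and is that model
right about the world?

The starting point is a theorem of Batra~\cite{batra2026}. It classifies the
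transition kernels that have the same optimal actions for every reward
\(r(s,a)\), and so settles the uniqueness of the model. It takes two things as
given: the observations follow a Markov kernel, and the actions are exactly
optimal. Approximately optimal actions are listed there as an open problem.
For a trained agent the first assumption is as doubtful as the second, since
its ``state'' is usually a sensor reading or a learned summary of the past.
Once it is dropped there is no true kernel to recover, and the existence of a
model has to be proved.

We allow the next observation to depend on the whole history. An agent is a
continuous map \(r\mapsto\pi_r\) from rewards to randomized memoryless
policies, such as a reward-conditioned network with a softmax output. Its
regret \(\eps\) is measured from the initial distribution only, against the
best policy with memory. The error \(\Delta(P)\) of a kernel \(P\) is the largest
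violation of the Bellman flow equation of \(P\) by any policy in the real
environment. Up to a factor of the horizon \(H=1/(1-\gamma)\), it bounds both
the error in the returns predicted by \(P\) and the loss from planning in \(P\).

Our main result concerns episodes with \(T\) decisions and \(n\) observations in
all. The agent determines a kernel \(P\) such that
\begin{equation}
\Delta(P)\le 4000\,H^2\,(\eps\sqrt n)^{1/(2T+1)}
\label{eq:intro-episodic}
\end{equation}
in every such environment where its regret is at most \(\eps\). The scale
\(n^{-1/2}\) is exact. Already for \(T=3\) there are environments and agents with
\begin{equation}
\eps\le\frac3{\sqrt n},
\qquad
\Delta(P)\ge\frac{(1-\gamma)\gamma^3}{12}
\quad\text{for every kernel }P.
\label{eq:intro-lower}
\end{equation}
For fixed \(\gamma\) and \(T\ge3\), it follows that regret \(\eps_n\) guarantees an
asymptotically exact Markov model if and only if \(\eps_n\sqrt n\to0\). In
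particular, regret that tends to zero uniformly over all rewards is not enough.

Long horizons behave differently. For an arbitrary discounted environment we
prove
\begin{equation}
\Delta(P)\le80\,H^2\,n\,\eps,
\label{eq:intro-general}
\end{equation}
again with \(P\) determined by the agent. A second family of examples shows that
\(n\) cannot be replaced by \(o(n/\log n)\) in \eqref{eq:intro-general}, and that
the exponent in \eqref{eq:intro-episodic} cannot exceed \(2/T\).

The kernels are built from prices. We attach a charge to each action and
adjust the charges until the agent behaves alike for a reward and for its
negative. All policies must then have nearly the same return, which is a
linear law satisfied by the environment. Doing this for each observation
separately loses a factor \(n\). Doing it for rewards with random signs loses
only \(\sqrt n\), but produces coefficients of both signs. A further argument,
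with no loss in \(n\), makes them nonnegative. The example behind
\eqref{eq:intro-lower} conceals negative coefficients with a correction that is
large after every history but almost invisible to any one reward.

Earlier results on world models in agents rest on different hypotheses.
Richens et al.~\cite{richens2025} recover the kernel of a Markov environment
from an agent that pursues long sequences of subgoals.
Cifuentes~\cite{cifuentes2026}, Nayebi~\cite{nayebi2026}, and Goyal and
Yadav~\cite{goyal2026} treat partial observability. Their goals are events or
bets concerning whole trajectories, so the agent can be asked about a
transition directly, which a reward \(r(s,a)\) does not allow. Letcher et
al.~\cite{letcher2026} use ordinary rewards, but observe numerical \(Q\)-values
in a Markov environment. Approximate information
states~\cite{subramanian2022} give the implication from a good model to a good
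policy, and Hutter~\cite{hutter2016} builds surrogate Markov models of
non-Markov processes for one fixed reward. Judging a model by the values that
it predicts follows the value equivalence principle~\cite{grimm2020}. The
normalization of prices in Section~\ref{sec:general} has an exact
linear-algebraic ancestor in the canonical forms and hidden \(K\)-matrices that
relate linear programs to Markov decision processes~\cite{morris2012,klaus2014}.

\section{Environments, agents and Markov models}
\label{sec:setup}

\subsection{Environments and agents}

Let \(S\) be a set of \(n\) observations, and let \(A(s)\) be a finite nonempty set
of actions for each \(s\in S\). A history is a sequence
\(h=(s_0,a_0,\ldots,s_t)\). When \(h\) and \(s\) occur in one formula, \(s\) is the
last observation of \(h\). An \emph{environment} consists of a law \(\nu_0\) for
\(s_0\) and a law \(\nu(\cdot\mid h,a)\) for the next observation after each
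history and action. We only consider histories that some policy can produce.
Every partially observed Markov decision process with these observations and
actions is an environment, whatever its hidden state space.

A \emph{policy} \(\sigma\) may randomize and may use the whole history. It is
\emph{memoryless} if it has the form \(\pi(a\mid s)\). Measures on \(S\) are row
vectors, \(e_s\) is the unit mass at \(s\), and functions on \(S\) are column
vectors. Inequalities, maxima, and the parts \(z^\pm=\max(\pm z,0)\) are taken
entrywise. We write \(\TV\) for total variation distance.

Fix \(\gamma\in(0,1)\) and put \(H=1/(1-\gamma)\). For bounded functions \(f(h,a)\)
and \(\psi(h)\), with scalar or vector values, write
\[
J^\sigma(f):=(1-\gamma)\,\E_\sigma\sum_{t\ge0}\gamma^tf(h_t,a_t),
\qquad
(\nu\psi)(h,a):=\sum_{x\in S}\nu(x\mid h,a)\,\psi(hax).
\]
A telescoping sum gives, for every policy,
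\begin{equation}
J^\sigma(\psi-\gamma\nu\psi)=(1-\gamma)\,\E\,\psi(h_0).
\label{eq:telescope}
\end{equation}

A \emph{reward} is a function \(r(s,a)\). Put
\[
J^*(r):=\sup_\sigma J^\sigma(r),
\qquad
\osc(r):=\sup_\sigma J^\sigma(r)-\inf_\sigma J^\sigma(r).
\]
The optimal discounted sum of rewards from \(h\) onwards is the bounded solution
of \(V_r^*(h)=\max_a\{r(s,a)+\gamma(\nu V_r^*)(h,a)\}\). The loss from action
\(a\) at \(h\) is \(\gap_r:=V_r^*-r-\gamma\nu V_r^*\ge0\), and
\eqref{eq:telescope} gives
\begin{equation}
J^*(r)-J^\sigma(r)=J^\sigma(\gap_r).
\label{eq:gap}
\end{equation}

\begin{definition}
An \emph{agent} is a continuous map \(r\mapsto\pi_r\) from the rewards with
\(\|r\|_\infty\le1\) to the memoryless policies. It has \emph{regret at most
\(\eps\)} in an environment if \(J^{\pi_r}(r)\ge J^*(r)-\eps\) for all these
rewards.
\end{definition}

No mixing or reachability assumption is made, and the agent may act badly at
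observations that it seldom sees.

\subsection{The error of a Markov model}

A \emph{Markov model} is a transition kernel \(P\), with probability rows
\(P_{s,a}\) on \(S\), together with an initial distribution \(\rho\). We use the
same discount factor for the model and write \(V^\pi_{P,r}\) and \(V^*_{P,r}\) for
its value functions. Inside the model, every policy satisfies the Bellman flow
equation \(J^\sigma(e_s-\gamma P_{s,a})=(1-\gamma)\rho\); see
\cite{puterman1994}. We measure how far this fails in the environment.

\begin{definition}
The \emph{error} of a Markov model in an environment is
\[
\Delta(P,\rho):=\sup_\sigma
\bigl\|J^\sigma(e_s-\gamma P_{s,a})-(1-\gamma)\rho\bigr\|_1,
\qquad
\Delta(P):=\min_\rho\Delta(P,\rho).
\]
\end{definition}

The error is at most \(2\). It has a dual form in terms of the shaping rewards
\cite{ng1999} on which the classification in \cite{batra2026} is based:
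\begin{equation}
r_v^P(s,a):=v(s)-\gamma P_{s,a}v,
\qquad
\Delta(P,\rho)=\sup_\sigma\sup_{\|v\|_\infty\le1}
\bigl|J^\sigma(r_v^P)-(1-\gamma)\rho v\bigr|.
\label{eq:dual}
\end{equation}
The model predicts the return \((1-\gamma)\rho v\) for \(r_v^P\) under every
policy. A large error therefore means that some return is mispredicted. The
next statement gives the other direction.

\begin{proposition}
\label{prop:meaning}
Let \(\Delta=\Delta(P,\rho)\). For every memoryless \(\pi\) and every
\(\|r\|_\infty\le1\),
\[
\bigl|J^\pi(r)-(1-\gamma)\rho V^\pi_{P,r}\bigr|\le H\Delta,
\qquad
\bigl|J^*(r)-(1-\gamma)\rho V^*_{P,r}\bigr|\le H\Delta.
\]
Hence the regrets of \(\pi\) in the environment and in the model differ by at
most \(2H\Delta\).
\end{proposition}

\begin{proof}
For \(v=V^\pi_{P,r}\), the rewards \(r\) and \(r_v^P\) have the same average under
\(\pi(\cdot\mid s)\) at every \(s\), so \(J^\pi(r)=J^\pi(r_v^P)\). Since
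\(\|v\|_\infty\le H\), the first bound follows from \eqref{eq:dual}. For
\(v=V^*_{P,r}\) we have \(r\le r_v^P\), so \(J^*(r)\le(1-\gamma)\rho v+H\Delta\).
The matching lower bound is the first bound for a policy that is optimal
under \(P\).
\end{proof}

Thus a policy that is optimal under \(P\) has regret at most \(2H\Delta\) in the
environment. A softmax of the model's action values is an agent with regret
arbitrarily close to this bound, or smaller. An agent with regret \(\eps\) in
the environment has regret at most \(\eps+2H\Delta\) in the model.

\begin{example}
\label{ex:delay}
An exact model need not predict the next observation. Let
\(S=A(s)=\{0,1\}\), \(s_0=s_1=0\), and \(s_{t+2}=a_t\). Every policy satisfies
\(J^\sigma(e_s)=(1-\gamma^2)e_0+\gamma^2J^\sigma(e_a)\). It follows that
\[
P_{s,a}=\frac{e_s+\gamma e_a}{1+\gamma},\qquad\rho=e_0
\]
has error zero. A kernel fitted to one-step transitions under uniformly random
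actions would instead say that actions have no effect. The models below
therefore cannot be obtained by averaging \(\nu\) over histories.
\end{example}

\section{Arbitrary environments}
\label{sec:general}

We first prove \eqref{eq:intro-general}. Both lemmas of this section are used
again for episodic environments.

If the agent uses the same policy for \(w\) and \(-w\), then that policy is nearly
the best and nearly the worst, so \(\osc(w)\) is small. The first lemma allows
the two policies to differ, provided that they differ only through clear
mistakes.

\begin{lemma}
\label{lem:tie}
Suppose the agent has regret at most \(\eps\). Let \(R\ge2\), let
\(\|w\|_\infty\le R\), and put \(\pi^\pm=\pi_{\pm w/R}\). Let \(Z^+\) and \(Z^-\) be
sets of pairs \((s,a)\) such that \(\gap_{\pm w}(h,a)\ge H\) whenever
\((s,a)\in Z^\pm\). Suppose that
\begin{equation}
\TV\bigl(\pi^+(\cdot\mid s),\pi^-(\cdot\mid s)\bigr)
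\le\pi^+(Z^+\mid s)+\pi^-(Z^-\mid s)
\qquad(s\in S).
\label{eq:tie}
\end{equation}
Then \(\osc(w)\le5R^2\eps\).
\end{lemma}

\begin{proof}
The policy \(\pi^\pm\) has regret at most \(R\eps\) for \(\pm w\). By
\eqref{eq:gap}, \(H\,J^{\pi^\pm}(\one_{Z^\pm})\le R\eps\).

Run both policies on a common history, coupling their actions maximally, until
the first time \(\tau\) at which the actions differ. On \(\{\tau\ge t\}\) the two
runs share \(h_t\). Hence \eqref{eq:tie} gives
\[
\Pr(\tau=t)\le
\Pr\nolimits_{\pi^+}\bigl((s_t,a_t)\in Z^+\bigr)
+\Pr\nolimits_{\pi^-}\bigl((s_t,a_t)\in Z^-\bigr).
\]
Multiplying by \(\gamma^t\) and summing gives \(\E\gamma^\tau\le2R\eps\). The
rewards agree before time \(\tau\), so
\[
\osc(w)\le J^{\pi^+}(w)-J^{\pi^-}(w)+2R\eps
\le2R\,\E\gamma^\tau+2R\eps\le5R^2\eps.
\qedhere
\]
\end{proof}

The second lemma converts nonnegative prices into probabilities. One may think
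of \(G_{s,a}(x)\) as the discounted number of visits to \(x\) that become
unavoidable when \(a\) is taken at \(s\), and of \(\psi(h)\) as the visits that are
already unavoidable at \(h\). The row sums of \(G\) are arbitrary.

\begin{lemma}
\label{lem:kernel}
Let \(G_{s,a}\) be nonnegative row vectors. There is a kernel \(P\), depending
only on \(G\) and \(\gamma\), with the following property. Suppose that in some
environment there is a bounded row-valued function \(\psi\) with
\begin{equation}
\psi(h)\ge e_s\quad\text{for all }h,
\qquad
J^\sigma\bigl(\|\psi-e_s+G_{s,a}-\gamma\nu\psi\|_1\bigr)\le\eta
\quad\text{for all }\sigma.
\label{eq:prices}
\end{equation}
Then \(\Delta(P)\le4\eta\) in that environment.
\end{lemma}

\begin{proof}
By Brouwer's theorem there is \(\lambda\in[1-\gamma,1]^S\) with
\[
\lambda(s)=\min\Bigl\{1,\ 1-\gamma+\min_{a}G_{s,a}\lambda\Bigr\}.
\]
Let \(\Lambda\) be the diagonal matrix with entries \(\lambda(s)\), and put
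\[
K_{s,a}:=G_{s,a}\Lambda+(1-\lambda(s))e_s,
\qquad
P_{s,a}:=\frac{K_{s,a}}{K_{s,a}\one}.
\]
Then \(K_{s,a}\ge0\) and \(K_{s,a}\one\ge\gamma\). If \(\lambda(s)<1\), some action
at \(s\) has \(K_{s,a}\one=\gamma\). Also
\(\|K_{s,a}-\gamma P_{s,a}\|_1=K_{s,a}\one-\gamma\).

Write \(\mathcal E=\psi-e_s+G_{s,a}-\gamma\nu\psi\). Since
\((e_s-G_{s,a})\Lambda=e_s-K_{s,a}\),
\begin{equation}
\mathcal E\Lambda=\psi\Lambda-\gamma\nu\psi\Lambda-(e_s-K_{s,a}).
\label{eq:scaled}
\end{equation}
The vector \(m=\E\psi(h_0)\Lambda\) is nonnegative and nonzero. Put
\[
\rho=\frac m{m\one},
\qquad
X_\sigma=J^\sigma(K_{s,a}\one-\gamma),
\qquad
Y=(1-\gamma)(m\one-1).
\]
By \eqref{eq:telescope} and \eqref{eq:scaled},
\(\|J^\sigma(e_s-K_{s,a})-(1-\gamma)m\|_1\le\eta\). Therefore
\begin{equation}
\bigl\|J^\sigma(e_s-\gamma P_{s,a})-(1-\gamma)\rho\bigr\|_1
\le\eta+X_\sigma+|Y|.
\label{eq:three-terms}
\end{equation}

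Let \(u(h)=\psi(h)\lambda-1\). Summing the entries of \eqref{eq:scaled} gives
\begin{equation}
\mathcal E\lambda=u-\gamma\nu u+(K_{s,a}\one-\gamma).
\label{eq:mass}
\end{equation}
Applying \(J^\sigma\) shows that \(X_\sigma+Y\le\eta\).

It remains to bound \(Y\) from below. Let \(\pi\) choose an action with
\(K_{s,a}\one=\gamma\) wherever \(\lambda(s)<1\). Along \(\pi\) we have
\[
u^-\le\gamma\nu(u^-)+\|\mathcal E\|_1.
\]
When \(\lambda(s)<1\) this follows from \eqref{eq:mass}. When \(\lambda(s)=1\) the
left side is zero, because \(\psi(h)\ge e_s\). Now \eqref{eq:telescope} gives
\(Y^-\le(1-\gamma)\E u^-(h_0)\le\eta\). Hence
\(X_\sigma+|Y|=X_\sigma+Y+2Y^-\le3\eta\), and \eqref{eq:three-terms} finishes the
proof.
\end{proof}

\begin{theorem}
\label{thm:general}
For every agent there is a kernel \(P\), depending only on the agent and
\(\gamma\), such that
\[
\Delta(P)\le80\,H^2\,n\,\eps
\]
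in every environment where the agent has regret at most \(\eps\).
\end{theorem}

\begin{proof}
Fix \(x\in S\). For an array \(y\) with entries \(y(s,a)\in[0,2H]\), put
\[
g(s,a)=y(s,a)-\min_by(s,b),
\qquad
w(s,a)=\one\{s=x\}-g(s,a),
\qquad
\pi^\pm=\pi_{\pm w/(2H)}.
\]
Consider the map that adds \(\pi^+(a\mid s)-\pi^-(a\mid s)\) to \(y(s,a)\) and
clips the result to \([0,2H]\). It is continuous, so it has a fixed point. Choose
one, and call the resulting functions \(g_x\) and \(w_x\). This choice does not
involve the environment.

At the fixed point, \(y(s,a)=2H\) if \(\pi^+(a\mid s)>\pi^-(a\mid s)\), and
\(y(s,a)=0\) if the opposite strict inequality holds. If the two policies differ
at \(s\), then actions of both kinds exist, so those of the first kind have
\(g_x(s,a)=2H\). Thus \eqref{eq:tie} holds with \(Z^+=\{g_x=2H\}\) and
\(Z^-=\varnothing\).

Every observation has an action with \(g_x=0\), and \(w_x\le1\). In any
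environment it follows that
\[
\one\{s=x\}\le V^*_{w_x}(h)\le H.
\]
An action in \(Z^+\) therefore has gap at least \(2H-\gamma H\ge H\).
Lemma~\ref{lem:tie} gives \(\osc(w_x)\le20H^2\eps\).

Now put \(G_{s,a}(x)=g_x(s,a)\) and \(\psi(h)(x)=V^*_{w_x}(h)\). Then
\(\psi(h)\ge e_s\), and entry \(x\) of \(\psi-e_s+G_{s,a}-\gamma\nu\psi\) is
\(\gap_{w_x}\ge0\). By \eqref{eq:gap}, condition \eqref{eq:prices} holds with
\(\eta=20H^2n\eps\). Apply Lemma~\ref{lem:kernel}.
\end{proof}

\begin{example}
\label{ex:parity}
Continuity of the agent cannot be omitted. Show two distinct fixed
observations in turn, with actions \(a_0,a_1\in\{\pm1\}\), and then show the
observation \(a_0a_1\) forever. Every reward has an optimal deterministic
memoryless policy. Compare the uniform mixture of the two policies with
\(a_0=a_1\) and the uniform mixture of the other two. Their discounted visit
frequencies differ only at the final observations, by
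\(\gamma^2(e_{+1}-e_{-1})\). Hence every kernel satisfies
\[
2\Delta(P)\ge\gamma^2\|e_{+1}-e_{-1}-\gamma(P_{+1}-P_{-1})\|_1
\ge2\gamma^2(1-\gamma).
\]
Appendix~\ref{app} shows that continuity can be dropped if the actions are
nearly optimal after every history.
\end{example}

\section{Episodic environments}
\label{sec:episodic}

Fix \(T\ge1\) and a partition \(S=S_0\sqcup\cdots\sqcup S_T\) in which every
observation in \(S_T\) has one action. An environment \emph{has \(T\) stages} if
\(s_t\in S_{\min(t,T)}\) at all times. So there are \(T\) decisions, and the
observation shows which one is being made. The dependence on the history is
still arbitrary.

Choose a reference action \(a^0(s)\) at each observation. Let \(\phi(h)\) be the
row vector of expected discounted visits from \(h\) onwards when only reference
actions are used. Then \(\phi(h)\ge e_s\) and \(\phi(h)\one=H\). The effect of an
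action on these visits is
\begin{equation}
D(h,a):=e_s+\gamma(\nu\phi)(h,a)-\phi(h).
\label{eq:effect}
\end{equation}
It vanishes for \(a=a^0(s)\). If \(s\in S_t\) with \(t<T\), then \(D(h,a)\) lies in
the set \(\mathcal D_t\) of rows \(z\) supported on \(S_{t+1}\cup\cdots\cup S_T\)
with \(\|z\|_1\le2H\). For a nonnegative function of histories, write
\[
[f]_t:=\sup_\sigma\,(1-\gamma)\gamma^t\,\E_\sigma f(h_t).
\]

We show that \(D(h,a)\) is almost a function of \((s,a)\), first when it is tested
against one vector of signs and then in norm. We then construct the
nonnegative prices required by Lemma~\ref{lem:kernel}.

\begin{lemma}
\label{lem:weak}
For each \(v\in\{\pm1\}^S\) there is a function \(g_v(s,a)\), vanishing at
reference actions and independent of the environment, such that
\[
\Bigl[\max_a\bigl|D(h,a)v-g_v(s,a)\bigr|\Bigr]_t\le20\cdot16^TH^2\eps
\qquad(t<T)
\]
in every \(T\)-stage environment where the agent has regret at most \(\eps\).
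\end{lemma}

\begin{proof}
Put \(R_t=4^{T-t}H\) and \(R=2R_0\). Consider the arrays \(g\) that vanish at
reference actions and satisfy \(|g(s,a)|\le R_t\) for \(s\in S_t\). Let
\(w(s,a)=v(s)-g(s,a)\) and \(\pi^\pm=\pi_{\pm w/R}\). At each non-reference
action, add \(\pi^+(a\mid s)-\pi^-(a\mid s)\) to \(g(s,a)\) and clip to
\([-R_t,R_t]\). Let \(g_v\) be a fixed point of this continuous map, and let
\(Z^\pm\) be the set of pairs with \(g_v(s,a)=\pm R_t\).

A non-reference action that is more likely under \(\pi^+\) lies in \(Z^+\), and one
that is more likely under \(\pi^-\) lies in \(Z^-\). The total variation distance
is at most the sum of the absolute differences over non-reference actions, so
\eqref{eq:tie} holds. From stage \(t+1\) onwards, any discounted sum of \(\pm w\)
has absolute value at most \(H+\sum_{t<u<T}R_u\le R_t/3\). Comparison with the
reference action shows that an action in \(Z^\pm\) has
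\(\gap_{\pm w}\ge R_t/3\ge H\). Lemma~\ref{lem:tie} gives
\(\osc(w)\le20\cdot16^TH^2\eps\).

Taking \(a\) at \(h\) and reference actions afterwards earns
\(\phi(h)v+d(h,a)\) for the reward \(w\), where
\(d(h,a)=D(h,a)v-g_v(s,a)\). Consider two policies that follow \(\sigma\) before
time \(t\) and use reference actions after time \(t\). At time \(t\), one maximizes
\(d\) and the other minimizes it. Their returns differ by
\[
(1-\gamma)\gamma^t\,\E_\sigma\bigl(\max_ad(h_t,a)-\min_ad(h_t,a)\bigr)
\le\osc(w).
\]
Since \(d\) vanishes at the reference action,
\(\max_a|d|\le\max_ad-\min_ad\).
\end{proof}

The function \(g_v\) need not be linear in \(v\). Replacing it by a linear function
is the only step in which \(n\) enters.

\begin{lemma}
\label{lem:strong}
There are rows \(\bar D_{s,a}\), independent of the environment, that vanish at
reference actions, lie in \(\mathcal D_t\) for \(s\in S_t\) and \(t<T\), and have
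the following property. In every \(T\)-stage environment where the agent has
regret at most \(\eps\), the function
\(\delta(h):=\max_a\|D(h,a)-\bar D_{s,a}\|_1\) satisfies
\[
[\delta]_t\le\delta_*:=70\cdot16^TH^2\eps\sqrt n\qquad(t<T).
\]
\end{lemma}

\begin{proof}
Let \(v\) be uniform on \(\{\pm1\}^S\). For a row \(z\) we have
\(\E(zv)^2=\|z\|_2^2\) and \(\E(zv)^4\le3\|z\|_2^4\). H\"older's inequality then
gives Khintchine's inequality in the form \(\|z\|_2\le\sqrt3\,\E|zv|\). Hence
\(\|z\|_1\le\sqrt{3n}\,\E|zv|\).

For a non-reference action at \(s\in S_t\), let \(\bar D_{s,a}\) minimize
\(\E_v|zv-g_v(s,a)|\) over \(z\in\mathcal D_t\). Each \(D(h,a)\) is a candidate in
this minimization, so the triangle inequality gives
\[
\|D(h,a)-\bar D_{s,a}\|_1
\le\sqrt{3n}\,\E_v\bigl|(D(h,a)-\bar D_{s,a})v\bigr|
\le2\sqrt{3n}\,\E_v\bigl|D(h,a)v-g_v(s,a)\bigr|.
\]
Take the maximum over \(a\), move it inside \(\E_v\), and apply
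Lemma~\ref{lem:weak}. Finally, \(40\sqrt3\le70\).
\end{proof}

To make the prices nonnegative, we would like to subtract from each entry its
minimum over the actions. Different entries have different minimizing actions,
and their errors would add up. We therefore take the minimum over a small set
of actions, chosen greedily.

\begin{lemma}
\label{lem:positive}
For every integer \(k\ge1\) there are nonnegative rows \(G_{s,a}\), depending only
on \(\bar D\) and \(k\), such that in each environment of Lemma~\ref{lem:strong},
condition \eqref{eq:prices} holds for some bounded \(\psi\) with
\[
\eta=13\,(6Hk^2)^T\delta_*+\frac Hk .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} We define a nonnegative \(n\times n\) matrix \(B\) by
backward induction on the stage. Its row \(B_s\) is zero for \(s\in S_T\). For
\(s\in S_t\) with \(t<T\), the rows
\[
C_{s,a}:=\bar D_{s,a}(I-B)
\]
involve only rows of \(B\) at later stages. Start from \(B^0=0=-C_{s,a^0(s)}\). For
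\(j=1,\ldots,k\), choose \(a^j(s)\) to maximize \(\|(B^{j-1}+C_{s,a})^-\|_1\), and put
\[
B^j:=\max\bigl(B^{j-1},-C_{s,a^j(s)}\bigr)
=B^{j-1}+\bigl(B^{j-1}+C_{s,a^j(s)}\bigr)^-.
\]
Set \(B_s=B^k\). For all \(s\), put \(\tilde G_{s,a}=B_s+C_{s,a}\) and
\(G_{s,a}=\tilde G_{s,a}^{\,+}\), where \(C_{s,a}=0\) on \(S_T\).

We record three properties. First, \(B_s=\max_{0\le j\le k}(-C_{s,a^j(s)})\), so
\begin{equation}
\text{for each }x\text{ there is }j\in\{0,\ldots,k\}\text{ with }
\tilde G_{s,a^j(s)}(x)=0.
\label{eq:zero-price}
\end{equation}
Second, the numbers \(\max_a\|(B^j+C_{s,a})^-\|_1\) do not increase with \(j\), and
their sum over \(0\le j<k\) is \(\|B_s\|_1\). Hence
\begin{equation}
\|G_{s,a}-\tilde G_{s,a}\|_1\le\|B_s\|_1/k
\qquad\text{for every action }a.
\label{eq:greedy}
\end{equation}
Third, if \(1+\|B_{s'}\|_1\le W'\) at all stages after that of \(s\), then
\(1+\|B_s\|_1\le1+2kHW'\le3kHW'\). So every row of \(I-B\) has norm at most
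\(W:=(3kH)^T\).

\emph{An approximate identity.} Put \(\tilde\psi=\phi(I-B)\). Multiplying
\eqref{eq:effect} by \(I-B\) gives
\begin{equation}
\tilde\psi-e_s+\tilde G_{s,a}-\gamma\nu\tilde\psi
=\bigl(\bar D_{s,a}-D(h,a)\bigr)(I-B).
\label{eq:approx}
\end{equation}
The right side has norm at most \(W\delta(h)\), and \(\delta\) vanishes from time
\(T\) onwards.

\emph{The negative part.} Let \(N(h)=\|(\tilde\psi(h)-e_s)^-\|_1\). From time \(T\)
onwards, \(\tilde\psi=\phi\) and \(N=0\). At an earlier history, evaluate entry \(x\)
of \eqref{eq:approx} at the action given by \eqref{eq:zero-price}, and sum the
negative parts over \(x\). Since \(\|\tilde\psi^-\|_1\le N\), this gives
\[
N(h)\le\sum_{j=0}^k\Bigl(\gamma(\nu N)(h,a^j(s))+W\delta(h)\Bigr).
\]
For each \(j\), following \(\sigma\) and then playing \(a^j(s_t)\) at time \(t\) is
again a policy. Therefore \([N]_t\le(k+1)([N]_{t+1}+W\delta_*)\). It follows that
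\([N]_t\le2(k+1)^{T-t}W\delta_*\), and so
\begin{equation}
J^\sigma(\gamma\nu N)\le J^\sigma(N)\le4(k+1)^TW\delta_*.
\label{eq:negative}
\end{equation}
We also obtain a much better bound on \(B_s\) than \(W\). As \(\phi(h)\ge e_s\) and
\(B\ge0\),
\begin{equation}
\|B_s\|_1\le\phi(h)B\one=H-\tilde\psi(h)\one\le H+N(h).
\label{eq:row-mass}
\end{equation}

\emph{Conclusion.} Put \(\psi(h)=\max(\tilde\psi(h),e_s)\), so that
\(\|\psi-\tilde\psi\|_1=N\). By \eqref{eq:greedy}, \eqref{eq:approx} and
\eqref{eq:row-mass},
\[
\|\psi-e_s+G_{s,a}-\gamma\nu\psi\|_1
\le W\delta+N+\gamma\nu N+\frac{H+N}k.
\]
By \eqref{eq:negative}, applying \(J^\sigma\) to the right side gives at most
\[
\bigl(T+12(k+1)^T\bigr)W\delta_*+\frac Hk\le13(2k)^TW\delta_*+\frac Hk=\eta.
\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:episodic}
For every agent and every \(\eps>0\) there is a kernel \(P\), depending only on the
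agent, the stages, \(\gamma\) and \(\eps\), such that
\[
\Delta(P)\le4000\,H^2\,(\eps\sqrt n)^{1/(2T+1)}
\]
in every \(T\)-stage environment where the agent has regret at most \(\eps\).
\end{theorem}

\begin{proof}
Put \(\xi=(\eps\sqrt n)^{1/(2T+1)}\). If \(10H\xi>1\), the bound exceeds \(2\) and
any kernel will do. Otherwise let \(k=\lfloor1/(10H\xi)\rfloor\ge1/(20H\xi)\).
Then \(96Hk^2\le\xi^{-2}\), and Lemma~\ref{lem:positive} gives
\[
\eta=910H^2(96Hk^2)^T\xi^{2T+1}+\frac Hk\le930H^2\xi.
\]
Apply Lemma~\ref{lem:kernel}.
\end{proof}

\section{Agents without a Markov model}
\label{sec:lower}

\subsection{Three decisions}

We now show that the scale \(n^{-1/2}\) cannot be improved. Let
\(X=\mathbb F_2^m\) and \(M=2^m\ge8\), and write \(\chi_u(y)=(-1)^{u\cdot y}\) for
\(u,y\in X\). A \emph{plane} is a two-dimensional subspace of \(X\). Its three
nonzero elements sum to zero, like the three queries in the linearity test of
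Blum, Luby and Rubinfeld~\cite{blr1993}. The environment has three stages, and
\(S_1\) and \(S_2\) are disjoint copies of the set of planes.

\begin{enumerate}[label=\textup{(\roman*)}]
\item At the single initial observation \(o\), the action is a pair \((i,j)\) of
nonzero elements of \(X\).
\item A uniformly random plane \(U\ni i\) is shown. The action is one of the four
homomorphisms \(c:U\to\{\pm1\}\).
\item An independent uniformly random plane \(U'\ni j\) is shown. The action is a
homomorphism \(c':U'\to\{\pm1\}\).
\item A pair \((y,z)\in X^2\) is drawn and then shown forever. Its density with
respect to the uniform law is \(\ell+\omega\), where
\end{enumerate}
\begin{align*}
\ell(y,z)&=1-\frac14\sum_{u\in U\setminus\{0\}}c(u)\chi_u(y)
-\frac14\sum_{u'\in U'\setminus\{0\}}c'(u')\chi_{u'}(z),\\
\omega(y,z)&=\frac18\sum_{u\in U\setminus\{0,i\}}\ \sum_{u'\in U'\setminus\{0,j\}}
c(u)c'(u')\chi_u(y)\chi_{u'}(z).
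\end{align*}
There are \(n=1+(M-1)(M-2)/3+M^2\le2M^2\) observations.

The function \(\ell+\omega\) has mean one. To see that it is nonnegative, let
\(i,i'\) be a basis of \(U\), and put \(\alpha=c(i)\chi_i(y)\) and
\(\alpha'=c(i')\chi_{i'}(y)\). Define \(\beta,\beta'\) in the same way from \(U'\),
\(c'\), \(j\) and \(z\). Then
\begin{equation}
\sum_{u\in U\setminus\{0\}}c(u)\chi_u(y)=\alpha+(1+\alpha)\alpha'\in\{-1,3\},
\qquad
\omega=\tfrac18(1+\alpha)(1+\beta)\alpha'\beta'.
\label{eq:triple}
\end{equation}
If \(\alpha=-1\) or \(\beta=-1\), then \(\omega=0\) and \(\ell\ge\frac12\). If
\(\alpha=\beta=1\), then \(\ell+\omega=\frac12(1-\alpha')(1-\beta')\ge0\).

\begin{lemma}
\label{lem:good-agent}
Some agent has regret at most \(2/M\) in this environment.
\end{lemma}

\begin{proof}
Let \(\|r\|_\infty\le1\), and let \(\hat r(u,u')\) be the Fourier coefficients of its
restriction to \(X^2\). Their squares sum to at most one. Given \((i,j)\), a pair
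\(u\notin\{0,i\}\), \(u'\notin\{0,j\}\) lies in \(U\times U'\) with probability
\(4/(M-2)^2\). Under any policy, the contribution of \(\omega\) to the return
therefore has absolute value at most
\[
\frac{\gamma^3}{8}\cdot\frac4{(M-2)^2}
\sum_{u\notin\{0,i\}}\sum_{u'\notin\{0,j\}}|\hat r(u,u')|
\le\frac1{2(M-2)},
\]
by the Cauchy--Schwarz inequality.

The rest of the return has the form
\(\E_\sigma[F_0(i,j)+F_1(U,c)+F_2(U',c')]\), where \(F_0,F_1,F_2\) depend linearly
on \(r\). A memoryless policy maximizes it: choose \(c\) to maximize \(F_1(U,c)\),
choose \(c'\) to maximize \(F_2(U',c')\), and choose \((i,j)\) to maximize the
resulting expectation. Replacing these three choices by softmax distributions
gives a policy that is continuous in \(r\). Its loss \(\zeta\) can be made as small
as we like, uniformly in \(r\). The regret is then at most
\(1/(M-2)+\zeta\le2/M\).
\end{proof}

The obstruction to a model is \eqref{eq:triple}. The environment gives the
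three characters of \(U\) an average bias of \(1/4\) against \(c\), and no outcome
gives them more than \(1/3\). A Markov model would have to attribute three
quarters of the final distribution to the choice of \(c\), and another three
quarters to the choice of \(c'\). The next lemma makes this precise.

\begin{lemma}
\label{lem:certificate}
There are a random memoryless policy \(\pi_\theta\) and a random function
\(v_\theta\), with \(\|v_\theta\|_\infty\le2\) and \(\E_\theta v_\theta=0\), such that
every kernel \(P\) satisfies
\[
\E_\theta J^{\pi_\theta}\bigl(r^P_{v_\theta}\bigr)\ge\frac{(1-\gamma)\gamma^3}6.
\]
\end{lemma}

\begin{proof}
Let \(\theta=(i,j,b,b')\) be uniform on \((X\setminus\{0\})^2\times\{\pm1\}^2\). The
policy \(\pi_\theta\) plays \((i,j)\), then a uniformly random \(c\) with \(c(i)=b\),
and then a uniformly random \(c'\) with \(c'(j)=b'\). With \(p=3/(M-1)\), put
\[
v_\theta(o)=0,\quad
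v_\theta(U)=\frac{\one\{i\in U\}-p}{3(1-p)},\quad
v_\theta(U')=\frac{\one\{j\in U'\}-p}{3(1-p)},\quad
v_\theta(y,z)=-b\chi_i(y)-b'\chi_j(z).
\]
Every entry has mean zero. Entries outside \(X^2\) have absolute value at most
\(1/3\), and entries in \(X^2\) have second moment \(2\).

Draw \(\theta\) and run \(\pi_\theta\). Given \(\theta\) and the planes, \(c\) and \(c'\)
are independent, and \(c(u)\) is a uniform sign for \(u\in U\setminus\{0,i\}\).
The same holds for \(c'\). So the final observation has density \(1+v_\theta/4\)
given \(\theta\), and is uniform when \(\theta\) is averaged out. Consequently
\begin{equation}
\E v_\theta(s_1)=\E v_\theta(s_2)=\tfrac13,
\qquad
\E v_\theta(s_t)=\tfrac12\quad(t\ge3).
\label{eq:truth}
\end{equation}

We claim that, for every fixed \(x\in S\),
\begin{equation}
\E[v_\theta(x)\mid s_t,a_t]\le\tfrac13\quad(t\le2),
\qquad
\E[v_\theta(x)\mid s_t,a_t]\le\tfrac12\quad(t\ge3).
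\label{eq:posterior}
\end{equation}
Only \(x=(y,z)\in X^2\) needs checking. At \(t=0\) the signs \(b,b'\) are still
uniform, so the conditional mean is zero. Given \((U,c)\), the element \(i\) is
uniform on \(U\setminus\{0\}\), we have \(b=c(i)\), and \(b'\) is an independent
uniform sign. The conditional mean is then
\(-\frac13\sum_{u\in U\setminus\{0\}}c(u)\chi_u(y)\), which is at most \(1/3\) by
\eqref{eq:triple}. The case \(t=2\) is symmetric. Given that the final
observation is \(x'\), the conditional mean is
\[
\E_\theta\bigl[(1+v_\theta(x')/4)\,v_\theta(x)\bigr]
=\tfrac14\E_\theta[v_\theta(x')v_\theta(x)]\le\tfrac12.
\]
This proves \eqref{eq:posterior}.

The row \(P_{s_t,a_t}\) is a probability vector determined by \((s_t,a_t)\), so the
bounds in \eqref{eq:posterior} also hold for \(\E[P_{s_t,a_t}v_\theta]\). Since
\(v_\theta(s_0)=0\),
\[
\E_\theta J^{\pi_\theta}\bigl(r^P_{v_\theta}\bigr)
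=(1-\gamma)\sum_{t\ge0}\gamma^{t+1}
\Bigl(\E v_\theta(s_{t+1})-\E[P_{s_t,a_t}v_\theta]\Bigr).
\]
By \eqref{eq:truth}, every bracket is nonnegative, and the bracket for \(t=2\) is
at least \(\frac12-\frac13\).
\end{proof}

\begin{theorem}
\label{thm:lower}
For arbitrarily large \(n\) there is a three-stage environment with \(n\)
observations such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item some agent has regret at most \(3/\sqrt n\);
\item every kernel \(P\) has \(\Delta(P)\ge(1-\gamma)\gamma^3/12\), even if only
memoryless policies are used in the definition of \(\Delta\);
\item for every kernel \(P\) there is a reward with \(\|r\|_\infty\le1\) whose
optimal policy under \(P\) is unique and has regret at least
\((1-\gamma)\gamma^3/25\) in the environment.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:good-agent} and \(n\le2M^2\). For any
\(\rho\) we have \(\E_\theta\rho v_\theta=0\), so (ii) follows from
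Lemma~\ref{lem:certificate} and \eqref{eq:dual}.

For (iii), fix a deterministic memoryless policy \(\pi\). By linearity,
\(\E_\theta J^\pi(r^P_{v_\theta})=0\). So for some \(\theta\), the policy \(\pi\) has
regret at least \((1-\gamma)\gamma^3/24\) for \(r_0=r^P_{v_\theta}/4\), and
\(\|r_0\|_\infty\le1\). Under \(P\), all policies have the same value for \(r_0\).
Hence \(\pi\) is the unique optimal policy under \(P\) for
\(r=(1-\zeta)r_0+\zeta\one\{a=\pi(s)\}\). Take \(\zeta>0\) small.
\end{proof}

\begin{corollary}
\label{cor:threshold}
Fix \(\gamma\) and \(T\ge3\). Let \(\Delta^*(n,\eps)\) be the supremum of
\(\min_P\Delta(P)\) over the \(T\)-stage environments with at most \(n\) observations
in which some agent has regret at most \(\eps\). For every positive sequence
\(\eps_n\),
\[
\Delta^*(n,\eps_n)\longrightarrow0
\qquad\Longleftrightarrow\qquad
\eps_n\sqrt n\longrightarrow0.
\]
\end{corollary}

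\begin{proof}
The implication from right to left is Theorem~\ref{thm:episodic}. Suppose
instead that \(\eps_n\sqrt n\ge8\kappa\) for infinitely many \(n\), with
\(\kappa\in(0,1]\). Modify the environment above as follows. With probability
\(\kappa\), run it after \(T-3\) forced steps. Otherwise, follow a separate chain of
forced steps. This adds fewer than \(2T\) observations, and the proof of
Lemma~\ref{lem:good-agent} now gives regret at most \(2\kappa/M\).

Extend \(v_\theta\) by zero. The new observations carry no information about
\(\theta\), so they contribute zero in the proof of Lemma~\ref{lem:certificate}.
Thus every kernel has error at least \(\kappa(1-\gamma)\gamma^T/12\). For large
\(n\), the largest power of two \(M\) with \(2M^2+2T\le n\) is at least
\(\sqrt n/4\). Then \(2\kappa/M\le\eps_n\) along the subsequence.
\end{proof}

\subsection{Many decisions}

A second construction shows that the remaining features of the two upper
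bounds are also necessary.

\begin{proposition}
\label{prop:long}
For integers \(q,T\ge2\), put \(Z=q^T(T-1-T/q)+1\) and \(\eps=3\gamma^T/Z\). There is
a \(T\)-stage environment with \(n=q^T+T\) observations in which some agent has
regret at most \(\eps\) and every kernel satisfies
\[
\Delta(P)\ge\frac{\eps}{3H}\Bigl(\frac{q^{T-1}}T-1\Bigr).
\]
\end{proposition}

\begin{proof}
Stage \(t<T\) has one observation \(o_t\) and \(q\) actions. Let
\(S_T=\{1,\ldots,q\}^T\), and let \(d\) be Hamming distance. Put
\(\ell_a(x)=(d(a,x)-1)/Z\). After the actions \(a=(a_0,\ldots,a_{T-1})\), an
observation is drawn from the probability vector \(f_a=\ell_a^+=\ell_a+e_a/Z\) and
shown forever.

Call a function of \(a\) \emph{additive} if it is a sum of functions of single
coordinates. Replacing \(f_a\) by \(\ell_a\) makes the return additive and changes
it by at most \(\gamma^T/Z\). A softmax at each stage therefore gives an agent
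with regret at most \(\eps\).

Let \(\Delta=\Delta(P,\rho)\), and let \(P'\) be the restriction of \(P\) to
\(S_T\times S_T\). For the policy \(a\), the entries of the flow equation on \(S_T\)
give
\[
\Bigl\|\gamma^Tf_a(I-\gamma P')
-(1-\gamma)\Bigl(\rho+\sum_{t<T}\gamma^{t+1}P_{o_t,a_t}\Bigr)\Big|_{S_T}\Bigr\|_1
\le\Delta.
\]
The matrix \((I-\gamma P')^{-1}\) is nonnegative with row sums at most \(H\). Hence
\(\|f_a-F_a\|_1\le H\gamma^{-T}\Delta\) for some nonnegative rows \(F_a\) that are
additive in \(a\).

For an additive function \(\Psi\) and a uniformly random \(a\),
\[
\Psi(x)=\E_a\Bigl[\Psi(a)\Bigl(1+\sum_{t<T}\bigl(q\one\{a_t=x_t\}-1\bigr)\Bigr)\Bigr]
\le qT\,\E_a|\Psi(a)|.
\]
Apply this to \(\Psi(a)=F_a(x)-\ell_a(x)\), for which \(\Psi(x)\ge1/Z\), and sum over
\(x\). We obtain
\[
\frac{q^T}Z\le qT\,\E_a\|F_a-\ell_a\|_1
\le qT\Bigl(H\gamma^{-T}\Delta+\frac1Z\Bigr),
\]
which rearranges to the claim.
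\end{proof}

With \(q=2\) and \(T\to\infty\), the error is at least a constant times
\(n\eps/(H\log n)\). So for every fixed \(\gamma\), the factor \(n\) in
Theorem~\ref{thm:general} is optimal up to a logarithm. With \(T\) fixed and
\(q\to\infty\), we have \(\eps\sqrt n\asymp q^{-T/2}\), while the error is at least
of order \(1/q\). So the best exponent in Theorem~\ref{thm:episodic} lies between
\(1/(2T+1)\) and \(2/T\).

\section{Limitations and open problems}

\subsection*{The threshold without stages}

For fixed \(\gamma\) and arbitrary environments, regret \(o(1/n)\) forces an
asymptotically exact model and regret of order \(n^{-1/2}\) does not. We have not
located the threshold between them. Proposition~\ref{prop:long} does not decide
it, because its lower bound tends to zero when \(\gamma\) is fixed. The powers of
\(H\) in our bounds are not claimed to be optimal.

\subsection*{Memory}

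The observation may be any finite summary of the past, including the memory of
a recurrent agent. The rewards must then range over all functions of that
summary and the action. Our results do not cover an agent whose memory is finer
than its rewards. Likewise, the lower bounds concern models on the same
observations and with the same discount factor. A model with a state for every
history is always exact.

\subsection*{Computation}

The kernels are functions of the agent, but they are defined through Brouwer
fixed points. We do not know whether polynomially many queries to the agent
suffice to find them.

\section{Conclusion}

Whether a competent agent has a Markov world model depends on how its regret
compares with the number of observations. Over episodes of fixed length, regret
well below \(n^{-1/2}\) is enough. The agent then determines a kernel that is
accurate for evaluation and planning, although the environment was never
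assumed to be Markov. At regret of order \(n^{-1/2}\), an agent can perform almost
perfectly on every reward while every Markov model of its observations fails on
some reward. Without a bound on the length of the episode, an accurate model
still exists when the regret is well below \(1/n\).

\appendix
\section{Supplementary results}
\label{app}

\subsection{Uniqueness and next-step prediction}

Suppose \((P,\rho)\) and \((Q,\rho')\) both have error zero, with \(\rho\) and \(\rho'\)
strictly positive. By Proposition~\ref{prop:meaning}, they assign the same return
to every memoryless policy, so they have the same optimal actions for every
reward. By the main theorem of \cite{batra2026}, there is then an invertible
matrix \(L\) with \(L\one=\one\) and
\((e_s-\gamma Q_{s,a})L=e_s-\gamma P_{s,a}\) for all \((s,a)\).

This ambiguity, and the behaviour in Example~\ref{ex:delay}, both disappear
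along feasible histories when every observation can be avoided.

\begin{proposition}
Suppose that for every history \(h\) and every \(x\in S\), some action has
\(\nu(x\mid h,a)=0\). Then for every kernel \(P\), policy \(\sigma\) and time \(t\),
\[
\E_\sigma\TV\bigl(\nu(\cdot\mid h_t,a_t),P_{s_t,a_t}\bigr)
\le2nH\gamma^{-t-1}\Delta(P).
\]
\end{proposition}

\begin{proof}
Put \(f_x(h,a)=\nu(x\mid h,a)-P_{s,a}(x)\), so that \(\sum_xf_x=0\). By
\eqref{eq:telescope}, entry \(x\) of \(J^\sigma(e_s-\gamma P_{s,a})\) equals
\((1-\gamma)\nu_0(x)+\gamma J^\sigma(f_x)\). Hence \(J^\sigma(f_x)\) varies by at
most \(2\Delta(P)/\gamma\) over all policies.

Let \(\sigma_x\) follow \(\sigma\) before time \(t\). At time \(t\) it keeps the action
drawn by \(\sigma\) if \(f_x<0\), and otherwise avoids \(x\). Afterwards it always
avoids \(x\). An action that avoids \(x\) has \(f_x\le0\), so
\[
J^{\sigma_x}(f_x)\le(1-\gamma)\,\E_\sigma
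\Bigl[\sum_{u<t}\gamma^uf_x(h_u,a_u)-\gamma^tf_x^-(h_t,a_t)\Bigr].
\]
Sum over \(x\). The left side is at least \(-2n\Delta(P)/\gamma\), because
\(\sum_xJ^\sigma(f_x)=0\). On the right the terms with \(u<t\) cancel, and
\(\sum_xf_x^-\) is the total variation distance.
\end{proof}

In such an environment, an agent with sufficiently small regret thus certifies
that the observations are nearly Markov up to any fixed time, and
Theorem~\ref{thm:general} recovers their transition probabilities.

\subsection{Discontinuous agents}

\begin{proposition}
Let \(r\mapsto\pi_r\) be any map to memoryless policies such that
\(\sum_a\pi_r(a\mid s)\gap_r(h,a)\le\eps\) for all histories and all
\(\|r\|_\infty\le1\). For every \(\zeta>0\), finitely many of these policies can be
combined, without reference to the environment, into an agent with regret at
most \(\eps+\zeta\).
\end{proposition}

\begin{proof}
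Cover the cube of rewards by open sup-norm balls of radius \(\zeta/(2H)\), with
centres \(r_1,\ldots,r_k\) in the cube. Let \(p_1,\ldots,p_k\) be a subordinate
continuous partition of unity, and put
\(\tilde\pi_r(a\mid s)=\sum_jp_j(r)\pi_{r_j}(a\mid s)\). The gap is
\(2H\)-Lipschitz in the reward, so \(\tilde\pi_r\) has expected gap at most
\(\eps+\zeta\) after every history. Apply \eqref{eq:gap}.
\end{proof}

\end{document}
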